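\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[1]{\langle#1\rangle}

\begin{document}

\title[A short convergence proof for Gauss-Newton algorithms]{A short convergence proof for Gauss-Newton and ADMM-Gauss-Newton algorithms in low-rank matrix optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Tran-Dinh's global convergence theorem for a linesearch Gauss-Newton (GN) method on low-rank factors. It consists of one inequality for a directional derivative and one continuity argument, and it uses neither convexity nor a Lipschitz gradient. The theorem needs a correction: a scalar example shows that the algorithm as printed can converge to a non-stationary point. We prove all the conclusions for the printed algorithm under a sharp bound on the linesearch constant, which is weaker by a factor of at least $64$ than the bound the original argument tacitly requires. After a scalar rescaling of the direction, we prove them with no added hypothesis. The same argument gives global convergence of the ADMM-GN algorithm for every penalty parameter allowed in the original theorem.
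\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\paragraph{\textbf{Problem statement:}}
Given a nonzero linear map $\Ac:\R^{m\times n}\to\R^l$, a vector $B\in\R^l$ and a smooth loss $\phi:\R^l\to\R$, we study the problem
\begin{equation}\label{eq:prob}
\Phi^\star:=\inf_{U,V}\big\{\Phi(U,V):=\phi(\Ac(UV^\top)-B)\ :\ U\in\R^{m\times r},\ V\in\R^{n\times r}\big\}.
\end{equation}
Tran-Dinh \cite{TD} proposed a linesearch Gauss-Newton (GN) method for \eqref{eq:prob}. The main result \cite[Theorem 3.1]{TD} asserts that the gradient tends to zero along every bounded run whose factors stay uniformly of full rank. A companion result \cite[Theorem 4.1]{TD} asserts the same for a combination of GN with the alternating direction method of multipliers (ADMM). Our subject is the proof of these theorems.

\medskip
\paragraph{\textbf{Related work:}}
The method extends the symmetric GN scheme of Liu, Wen and Zhang \cite{LWZ}, and its direction is close to that of scaled gradient descent \cite{TMC}. We know of three ways to prove global convergence for methods of this kind.

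The proof in \cite{TD} expands a surrogate of $\Phi$ along the search ray as a quartic polynomial. It bounds the terms separately, extracts an explicit step-size from three auxiliary inequalities, and bounds that step-size from below.

A second way uses the quadratic upper bound of a smooth loss together with projections of its gradient onto tangent subspaces. Olikier, Uschmajew and Vandereycken \cite{OUV} do this for updates of one factor at a time. Andriianov, Veprikov and Beznosikov \cite{AVB} do it for LoRA-Pro, whose direction is another solution of the GN subproblem. These analyses need a Lipschitz gradient, and in return they give rates.

The third way is the theorem on gradient-related directions \cite[Proposition 1.2.1]{Ber}. Its proof examines the last rejected trial step, applies the mean value theorem, and extracts a convergent subsequence of directions. It concerns the classical Armijo test, which is not the test used in \cite{TD}.

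\medskip
\paragraph{\textbf{Motivation:}}
The theorem is qualitative, so no estimate of the step-size should be needed. Since the GN direction is continuous at full-rank points, it is enough to try the linesearch at a single point, the limit point. A trial step that passes the test strictly there also passes it nearby. This removes the surrogate, all second-order terms, and the analysis of rejected steps.

The ingredients are not new. The principle of a uniform decrease near a non-stationary point is classical; see Zangwill \cite{Zan} and Polak \cite{Pol}. The form \eqref{eq:scaled} of the direction appears inside the proof in \cite{TD}. For ADMM we bound multiplier increments by primal increments, as in \cite{HLR,LP,TD}. What we add is the observation that these suffice, and the exact range of the linesearch constant.

\medskip
\paragraph{\textbf{Contribution:}}
We obtain three results.
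\begin{itemize}
\item[(a)] We prove global convergence of the GN method for any continuously differentiable loss (Theorem \ref{th:gn}). The whole proof is in Appendices \ref{ap:slope}--\ref{ap:gn} and relies on no cited result.
\item[(b)] We show that \cite[Theorem 3.1]{TD} is false for the algorithm as printed (Proposition \ref{pr:example}), so that a correction is unavoidable. Theorem \ref{th:gn} gives two. One keeps the hypotheses and rescales the direction. The other keeps the algorithm and adds a sharp bound. Both cover every run to which the original argument applies.
\item[(c)] We prove global convergence of ADMM-GN, with the same correction, by one computation for both of its options (Theorem \ref{th:admm}).
\end{itemize}

\paragraph{\textbf{Paper outline:}}
Section \ref{sec:notation} fixes notation and assumptions. Sections \ref{sec:gn} and \ref{sec:admm} state the results for GN and ADMM-GN, and Section \ref{sec:concl} concludes. The proofs are collected in the appendix.

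\section{Basic notation and assumptions}\label{sec:notation}

\subsection{Basic notation}
All norms and inner products are Euclidean (Frobenius). We write $X=[U,V]$ for a pair of factors and set
\[
\sigma(X):=\max\{\sigma_{\max}(U),\sigma_{\max}(V)\}.
\]
Here $\sigma_{\max}$ is the largest singular value, and $\sigma_{\min}$ will denote the $r$-th one. The Moore-Penrose inverse of $U$ is $U^\dagger$, and $P_U:=UU^\dagger$ is the orthogonal projection onto the range of $U$. Let $\Fc$ be the open set of pairs with $\operatorname{rank}U=\operatorname{rank}V=r$. On $\Fc$ we have $(U^\dagger)^\top=U(U^\top U)^{-1}$, and likewise for $V$.

\subsection{Optimality condition and assumptions}
With $G:=\Ac^*\nabla\phi(\Ac(UV^\top)-B)$, the chain rule gives
\begin{equation}\label{eq:grad}
\nabla\Phi(X)=[\nabla_U\Phi,\nabla_V\Phi]=[GV,\,G^\top U].
\end{equation}
A pair $X$ is \emph{stationary} if $\nabla\Phi(X)=0$. We write $\Phi_B$ for $\Phi$ when $B$ varies.

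\begin{assumption}\label{as:main}
(a) $\phi$ is continuously differentiable and $\Phi^\star>-\infty$.
(b) $\phi$ is convex and $\nabla\phi$ is Lipschitz continuous with constant $L_\phi>0$.
\end{assumption}

Both parts are assumed in \cite{TD}, where $L_\Phi:=L_\phi\norm{\Ac}_{\mathrm{op}}^2$. Section \ref{sec:gn} uses only (a), and there $L_\Phi$ may be any positive constant. Section \ref{sec:admm} also uses (b) and two standard consequences of it \cite[Theorem 2.1.5]{Nes}: for all $x,y\in\R^l$,
\begin{gather}
\phi(y)\le\phi(x)+\ip{\nabla\phi(x),y-x}+\tfrac{L_\phi}{2}\norm{y-x}^2,\label{eq:upper}\\
\norm{\nabla\phi(y)-\nabla\phi(x)}^2\le L_\phi\ip{\nabla\phi(y)-\nabla\phi(x),y-x}.\label{eq:coco}
\end{gather}

\section{The linesearch Gauss-Newton method}\label{sec:gn}

\subsection{The Gauss-Newton direction and its slope}
For a scaling $L>0$ and $Z:=-G/L$, the GN direction $D=[D_U,D_V]$ of \cite{TD} is
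\begin{equation}\label{eq:dir}
D_U:=(I-\tfrac12P_U)Z(V^\dagger)^\top,\qquad D_V:=(I-\tfrac12P_V)Z^\top(U^\dagger)^\top .
\end{equation}
We need only one estimate for it, which is proved in Appendix \ref{ap:slope}.

\begin{lemma}\label{le:slope}
For every $X\in\Fc$,
\[
-\ip{\nabla\Phi(X),D}\ \ge\ \frac{\norm{\nabla\Phi(X)}^2}{2L\,\sigma(X)^2}.
\]
\end{lemma}

\subsection{The algorithm and its global convergence}
Fix $c_1>0$, $\beta\in(0,1)$ and a first trial step $\bar\alpha>0$. The values in \cite{TD} are $c_1=1/2$ and $\bar\alpha=1$. We consider two scalings:
\begin{equation}\label{eq:scalings}
\text{\emph{constant}: } L(X):=L_\Phi,\qquad
\text{\emph{capped}: } L(X):=\frac{L_\Phi}{\max\{1,\,2c_1L_\Phi\sigma(X)^2\}}.
\end{equation}

\begin{algo}[\textit{Linesearch GN}]\label{alg:gn}
Choose $X_0$ and one of the scalings \eqref{eq:scalings}. For $k=0,1,\dots$:
\begin{enumerate}
\item Compute the direction $D_k$ at $X_k$ from \eqref{eq:dir}, with $L=L(X_k)$.
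\item Let $\alpha_k$ be the largest $\alpha\in\{\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\dots\}$ such that
\begin{equation}\label{eq:test}
\Phi(X_k+\alpha D_k)\le\Phi(X_k)-\tfrac{c_1}{2}\alpha\norm{\nabla\Phi(X_k)}^2 .
\end{equation}
\item Set $X_{k+1}:=X_k+\alpha_kD_k$.
\end{enumerate}
\end{algo}

With the constant scaling, this is \cite[Algorithm 1]{TD} without its stopping test. The cap changes only the length of the direction, and only when $c_1L_\Phi\sigma(X)^2>1/2$. For either scaling, define the continuous function
\[
\theta(X):=c_1L(X)\,\sigma(X)^2 .
\]
For the capped scaling, $\theta\le1/2$ everywhere. The next lemma is proved in Appendix \ref{ap:step}. It lets $B$ vary only for the sake of Section \ref{sec:admm}.

\begin{lemma}\label{le:step}
Let $X_\star\in\Fc$, $\theta(X_\star)<1$ and $\nabla\Phi_{B_\star}(X_\star)\ne0$. Then there is $\varepsilon>0$ such that, for all $(X,B)$ near $(X_\star,B_\star)$, the linesearch for $\Phi_B$ at $X$ terminates with a step $\alpha$ satisfying $\alpha\norm{\nabla\Phi_B(X)}^2\ge\varepsilon$.
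\end{lemma}

At a stationary point of $\Fc$ we have $D=0$, and the first trial passes. So the linesearch terminates at every $X\in\Fc$ with $\theta(X)<1$, and hence on all of $\Fc$ for the capped scaling.

The rank condition of \cite{TD} requires a constant $\underline\sigma>0$ with
\begin{equation}\label{eq:rank}
\sigma_{\min}(U_k)\ge\underline\sigma\quad\text{and}\quad\sigma_{\min}(V_k)\ge\underline\sigma\qquad(k\ge0).
\end{equation}
The main theorem is proved in Appendix \ref{ap:gn}.

\begin{theorem}\label{th:gn}
Let Assumption \ref{as:main}(a) hold, and let Algorithm \ref{alg:gn} generate $\{X_k\}_{k\ge0}$. Then
\begin{equation}\label{eq:sum}
\sum_{k=0}^\infty\alpha_k\norm{\nabla\Phi(X_k)}^2<\infty
\quad\text{and}\quad
\lim_{k\to\infty}\alpha_k\norm{\nabla\Phi(X_k)}=0.
\end{equation}
Suppose also that $\{X_k\}$ is bounded and satisfies \eqref{eq:rank}, and that either
\begin{itemize}
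\item[(i)] the scaling is capped, or
\item[(ii)] the scaling is constant and $c_1L_\Phi\limsup_{k}\sigma(X_k)^2<1$.
\end{itemize}
Then $\norm{\nabla\Phi(X_k)}\to0$, the sequence has a limit point, and all its limit points are stationary.
\end{theorem}

\subsection{Sharpness of the bound on the linesearch constant}
The inequality in (ii) does not appear in \cite[Theorem 3.1]{TD}. It cannot be removed, or even made non-strict, as the following example shows. The proof is in Appendix \ref{ap:example}.

\begin{proposition}\label{pr:example}
Let $c_1,\bar\alpha>0$ and $\beta\in(0,1)$ be arbitrary. Take $m=n=r=l=1$, $\Ac=\mathrm{id}$, $B=9/4$ and $\phi(y)=y^2/(4c_1)$, so that $L_\Phi=1/(2c_1)$. Run Algorithm \ref{alg:gn} with the constant scaling from $U_0=V_0=7/5$. Then every linesearch terminates, and $U_k=V_k$ increases to $\sqrt2$. Thus the run is bounded and satisfies \eqref{eq:rank}, $c_1L_\Phi\sigma(X_k)^2$ increases to $1$, and the limit is not stationary.
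\end{proposition}

For $c_1=1/2$ the objective is simply $\frac12(uv-\frac94)^2$, and all the hypotheses of \cite[Theorem 3.1]{TD} hold.

\begin{remark}[The range of the original argument]\label{re:range}
Let $s:=\min\{\sigma_{\min}(U),\sigma_{\min}(V)\}$. The decrease stated in \cite[Lemma 3.2]{TD} is
\[
\frac{s^2}{128L_\Phi\sigma(X)^4}\,\alpha\norm{\nabla\Phi(X)}^2,
\]
and it is used there to conclude that \eqref{eq:test} holds. This inference needs $c_1/2\le s^2/(128L_\Phi\sigma(X)^4)$, which forces $c_1L_\Phi\sigma(X)^2\le1/64$. On such runs the cap is inactive and the inequality in (ii) holds.
\end{remark}

\begin{remark}[Assuming a lower bound on the steps]\label{re:floor}
The text preceding \cite[Algorithm 1]{TD} describes the accepted step as being at least $\beta\underline\alpha(X_k)$, for an explicit function $\underline\alpha$ that is positive and continuous on $\Fc$. If this is read as a hypothesis, the conclusion of Theorem \ref{th:gn} holds for every $c_1$, without (i) or (ii). Indeed, a bounded run satisfying \eqref{eq:rank} lies in a compact subset of $\Fc$, so $\inf_k\alpha_k>0$, and \eqref{eq:sum} gives $\nabla\Phi(X_k)\to0$. Proposition \ref{pr:example} shows that the linesearch itself does not guarantee such a lower bound.
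\end{remark}

\subsection{The local convergence statement}
The local result \cite[Theorem 3.2]{TD} concerns a stationary point $X_\star\in\Fc$ near which $\Phi$ is twice continuously differentiable. For a certain matrix $H(X)$ and some $\kappa<1$, it assumes that
\begin{equation}\label{eq:local}
\norm{[I-L_\Phi^{-1}H(X)^\dagger\nabla^2\Phi(X_\star)](X-X_\star)}\le\kappa\norm{X-X_\star}
\end{equation}
for all $X$ near $X_\star$. This assumption is never satisfied. By \eqref{eq:grad}, all the points $[e^\tau U_\star,e^{-\tau}V_\star]$ are stationary. Differentiating at $\tau=0$ gives $\nabla^2\Phi(X_\star)E=0$ for $E:=[U_\star,-V_\star]\ne0$, so \eqref{eq:local} at $X=X_\star+\tau E$ forces $\kappa\ge1$. That theorem therefore holds vacuously, and we claim no local rate.

\section{The ADMM-Gauss-Newton algorithm}\label{sec:admm}

\subsection{The augmented Lagrangian and the scheme}
Put $Y(X):=\Ac(UV^\top)-B$ and $Y_k:=Y(X_k)$. For $\rho>0$, the augmented Lagrangian of the problem $\min\{\phi(W):W=Y(X)\}$ is
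\[
\Lc_\rho(X,W,\Lambda):=\phi(W)+\ip{\Lambda,Y(X)-W}+\tfrac\rho2\norm{Y(X)-W}^2 .
\]
The $W$-step uses a model $\phi_k$ of $\phi$. In \textbf{Option 1}, $\phi_k:=\phi$. In \textbf{Option 2},
\[
\phi_k(W):=\phi(W_k)+\ip{\nabla\phi(W_k),W-W_k}+\tfrac{L_\phi}{2}\norm{W-W_k}^2 .
\]

\begin{algo}[\textit{ADMM-GN}]\label{alg:admm}
Choose $X_0$, $W_0$, $\Lambda_0$, an option and a scaling. For $k=0,1,\dots$:
\begin{enumerate}
\item Put $B_k:=B+W_k-\Lambda_k/\rho$ and $Q_k(X):=\frac12\norm{\Ac(UV^\top)-B_k}^2$. Obtain $\alpha_k$ and $X_{k+1}$ by one iteration of Algorithm \ref{alg:gn} for $Q_k$ at $X_k$, with $\norm{\Ac}_{\mathrm{op}}^2$ in place of $L_\Phi$.
\item Let $W_{k+1}$ minimize $\phi_k(W)+\ip{\Lambda_k,Y_{k+1}-W}+\frac\rho2\norm{Y_{k+1}-W}^2$.
\item Set $\Lambda_{k+1}:=\Lambda_k+\rho(Y_{k+1}-W_{k+1})$.
\end{enumerate}
\end{algo}

With the constant scaling, this is the iteration of \cite[Algorithm 2]{TD}.

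\subsection{Global convergence}
We require
\begin{equation}\label{eq:rho}
\rho>\sqrt2\,L_\phi\quad\text{for Option 1},\qquad\rho>2\sqrt2\,L_\phi\quad\text{for Option 2}.
\end{equation}
The thresholds in \cite[Theorem 4.1]{TD} are $\frac12\big((\mu_\phi+8L_\phi^2)^{1/2}+\mu_\phi\big)$ and $3L_\phi$, where $\mu_\phi\ge0$ is the convexity modulus of $\phi$. So every $\rho$ allowed there satisfies \eqref{eq:rho}. The next two results are proved in Appendices \ref{ap:res} and \ref{ap:admm}.

\begin{lemma}\label{le:res}
Under Assumption \ref{as:main} and \eqref{eq:rho}, every infinite run of Algorithm \ref{alg:admm} satisfies
\[
\alpha_k\norm{\nabla Q_k(X_k)}^2\to0,\qquad Y_k-W_k\to0,\qquad\Lambda_k-\nabla\phi(W_k)\to0 .
\]
\end{lemma}

\begin{theorem}\label{th:admm}
Let Assumption \ref{as:main} and \eqref{eq:rho} hold, and let Algorithm \ref{alg:admm} generate a bounded sequence $\{X_k\}_{k\ge0}$ satisfying \eqref{eq:rank}. Suppose that the scaling is capped, or that it is constant and $c_1\norm{\Ac}_{\mathrm{op}}^2\limsup_k\sigma(X_k)^2<1$. Then $\norm{\nabla\Phi(X_k)}\to0$, the sequence has a limit point, and all its limit points are stationary.
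\end{theorem}

For the constant scaling, the bound on $c_1$ again cannot be dropped from the statement; see Remark \ref{re:admm}.

\section{Conclusions}\label{sec:concl}
Global convergence of the linesearch GN method follows from the slope bound of Lemma \ref{le:slope} and the continuity of the direction. The slope bound also identifies the exact threshold for the linesearch constant, and capping the scaling keeps every run below it. For ADMM-GN, the only further ingredient is the decrease of a modified augmented Lagrangian. Like the theorems of \cite{TD}, these results assume bounded iterates of uniformly full rank.

\appendix
\section{Proofs of the results}

\subsection{The proof of Lemma \ref{le:slope}: Slope of the direction}\label{ap:slope}
On $\Fc$, formulas \eqref{eq:grad} and \eqref{eq:dir} give
\begin{equation}\label{eq:scaled}
\begin{aligned}
D_U&=-L^{-1}(I-\tfrac12P_U)\,\nabla_U\Phi\,(V^\top V)^{-1},\\
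D_V&=-L^{-1}(I-\tfrac12P_V)\,\nabla_V\Phi\,(U^\top U)^{-1}.
\end{aligned}
\end{equation}
For symmetric positive definite $S$, $T$ and any $M$,
\[
\ip{M,SMT}=\norm{S^{1/2}MT^{1/2}}^2\ge\lambda_{\min}(S)\lambda_{\min}(T)\norm{M}^2 .
\]
In each line of \eqref{eq:scaled}, the matrix to the left of the gradient has eigenvalues at least $1/2$, and the matrix to its right has eigenvalues at least $\sigma(X)^{-2}$. Take $M=\nabla_U\Phi$ and $M=\nabla_V\Phi$, and add. \qed

\subsection{The proof of Lemma \ref{le:step}: One trial step serves a neighborhood}\label{ap:step}
A trial step $\alpha$ passes the test exactly when
\[
h(\alpha,X,B):=\Phi_B(X+\alpha D)-\Phi_B(X)+\tfrac{c_1}2\alpha\norm{\nabla\Phi_B(X)}^2\le0,
\]
where $D$ is the direction for $\Phi_B$ at $X$. We have $h(0,X_\star,B_\star)=0$, and Lemma \ref{le:slope} gives
\[
\partial_\alpha h(0,X_\star,B_\star)\le\frac{c_1}{2}\Big(1-\frac1{\theta(X_\star)}\Big)\norm{\nabla\Phi_{B_\star}(X_\star)}^2<0 .
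\]
So $h(\hat\alpha,X_\star,B_\star)<0$ for some trial step $\hat\alpha=\bar\alpha\beta^i$. By \eqref{eq:scaled}, $h(\hat\alpha,\cdot,\cdot)$ is continuous on $\Fc\times\R^l$, so $\hat\alpha$ passes the test at all $(X,B)$ near $(X_\star,B_\star)$. The linesearch returns the largest passing trial step, which is therefore at least $\hat\alpha$. Since the gradient is continuous, $\varepsilon:=\frac12\hat\alpha\norm{\nabla\Phi_{B_\star}(X_\star)}^2$ works on a smaller neighborhood. \qed

\subsection{The proof of Theorem \ref{th:gn}: Global convergence of GN}\label{ap:gn}
Summing \eqref{eq:test} gives $\frac{c_1}2\sum_k\alpha_k\norm{\nabla\Phi(X_k)}^2\le\Phi(X_0)-\Phi^\star$. Since $\alpha_k^2\le\bar\alpha\alpha_k$, both parts of \eqref{eq:sum} follow.

Let $X_\star$ be a limit point. Then $X_\star\in\Fc$ by \eqref{eq:rank}, and $\theta(X_\star)<1$ by (i) or (ii). If $X_\star$ were not stationary, Lemma \ref{le:step} would give $\alpha_k\norm{\nabla\Phi(X_k)}^2\ge\varepsilon$ for infinitely many $k$, contradicting \eqref{eq:sum}. Finally, by boundedness, every subsequence of $\{X_k\}$ has a convergent subsequence, along which the gradient tends to zero. So limit points exist and $\nabla\Phi(X_k)\to0$. \qed

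\subsection{The proof of Proposition \ref{pr:example}: A run that stalls}\label{ap:example}
Suppose that $U=V=u>0$. Put $t:=u^2$ and $z:=B-t$, and assume that
\begin{equation}\label{eq:trap}
7/4\le t<2,\qquad 0<z\le1/2 .
\end{equation}
Then $\Phi=L_\Phi z^2/2$, $\norm{\nabla\Phi}^2=2L_\Phi^2tz^2$ and $D_U=D_V=z/(2u)>0$. A step $\alpha>0$ keeps the factors equal and replaces $t$ by
\[
t_+=t+\alpha zp,\qquad\text{where } p:=1+\frac{\alpha z}{4t}\ge1 .
\]
Since $2c_1L_\Phi=1$, the test \eqref{eq:test} reads $(1-\alpha p)^2\le1-\alpha t$, that is,
\[
t\le2p-\alpha p^2 .
\]
The right side tends to $2>t$ as $\alpha\to0$, so the linesearch terminates. The accepted step satisfies
\[
t<t_+\le2p-\alpha p(p-z)=2+\alpha\Big(\frac z{2t}-p(p-z)\Big)\le2+\alpha\Big(\frac17-\frac12\Big)<2 .
\]
For $B=9/4$, the first condition in \eqref{eq:trap} implies the second, and $t_0=49/25$ satisfies it. By induction the run is infinite, and $t_k$ increases to a limit $t_\star\le2<B$. The limit point is therefore not stationary. If $t_\star<2$, then $c_1L_\Phi t_\star<1$, contradicting Theorem \ref{th:gn}(ii). Hence $t_\star=2$. \qed

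\begin{remark}\label{re:admm}
The same computation stalls Algorithm \ref{alg:admm} with Option 1, the constant scaling, $c_1=1/2$ and any $\rho>0$. Keep $\Ac$ and $X_0$, and take $B=0$, $W_0=t_0$, $\Lambda_0=0$ and
\[
\phi(y):=-\tfrac\rho4y+\tfrac12\max\{y-3,0\}^2 ,
\]
which satisfies Assumption \ref{as:main} with $L_\phi=1$. Put $z_k:=B_k-t_k$. Since $z_0=0$, we get $X_1=X_0$, $W_1=t_1+\frac14$, $\Lambda_1=-\rho/4$ and $z_1=\frac12$. Inductively, \eqref{eq:trap} holds for all $k\ge1$, with $W_k=t_k$, $\Lambda_k=-\rho/4$ and $z_k=\frac14$ for $k\ge2$. So the run is bounded and satisfies \eqref{eq:rank}, but $\nabla\Phi(X_k)=-\frac\rho4X_k$ stays away from zero.
\end{remark}

\subsection{The proof of Lemma \ref{le:res}: The ADMM residuals vanish}\label{ap:res}
Let $\nu:=0$ for Option 1 and $\nu:=1$ for Option 2. For $k\ge1$, put
\[
d_k:=\norm{W_k-W_{k-1}},\qquad e_k:=\norm{\Lambda_k-\nabla\phi(W_k)},\qquad\Lc_k:=\Lc_\rho(X_k,W_k,\Lambda_k).
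\]

\emph{Multipliers.} Steps 2 and 3 give $\Lambda_{k+1}=\nabla\phi_k(W_{k+1})$. Hence, for $k\ge0$,
\begin{equation}\label{eq:mult}
\norm{\Lambda_{k+1}-\nabla\phi(W_k)}\le L_\phi d_{k+1},\qquad e_{k+1}\le\nu L_\phi d_{k+1}.
\end{equation}
Only the second bound for Option 2 needs comment. With $w:=W_{k+1}-W_k$ and $g:=\nabla\phi(W_{k+1})-\nabla\phi(W_k)$, inequality \eqref{eq:coco} gives $e_{k+1}^2=\norm{L_\phi w-g}^2\le L_\phi^2\norm w^2-\norm g^2$. By \eqref{eq:mult} and the triangle inequality, for $k\ge1$,
\begin{equation}\label{eq:incr}
\norm{\Lambda_{k+1}-\Lambda_k}^2\le L_\phi^2(d_{k+1}+\nu d_k)^2\le L_\phi^2\big((1+\nu)d_{k+1}^2+2\nu d_k^2\big).
\end{equation}

\emph{Decrease.} Since $\Lc_\rho(\cdot,W_k,\Lambda_k)-\rho Q_k$ is constant, Step 1 lowers $\Lc_\rho$ by at least $\frac{c_1\rho}2\alpha_k\norm{\nabla Q_k(X_k)}^2$. Step 2 minimizes a $\rho$-strongly convex function that majorizes $\Lc_\rho(X_{k+1},\cdot,\Lambda_k)$, by \eqref{eq:upper}, and agrees with it at $W_k$. So it lowers $\Lc_\rho$ by at least $\frac\rho2d_{k+1}^2$. Step 3 raises $\Lc_\rho$ by $\norm{\Lambda_{k+1}-\Lambda_k}^2/\rho$. With $\Psi_k:=\Lc_k+2\nu L_\phi^2d_k^2/\rho$, we obtain from \eqref{eq:incr} that, for $k\ge1$,
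\begin{equation}\label{eq:psi}
\Psi_k-\Psi_{k+1}\ge\frac{c_1\rho}2\alpha_k\norm{\nabla Q_k(X_k)}^2+\Big(\frac\rho2-\frac{(1+3\nu)L_\phi^2}{\rho}\Big)d_{k+1}^2 .
\end{equation}
The last coefficient is positive by \eqref{eq:rho}.

\emph{Lower bound.} By \eqref{eq:upper} with $x=W_k$ and $y=Y_k$,
\[
\Lc_k\ge\phi(Y_k)-e_k\norm{Y_k-W_k}+\frac{\rho-L_\phi}2\norm{Y_k-W_k}^2\ge\Phi^\star-\frac{e_k^2}{2(\rho-L_\phi)} .
\]
In Option 1, $e_k=0$. In Option 2, $e_k\le L_\phi d_k$ and $2(\rho-L_\phi)\ge\rho$. In both cases $\Psi_k\ge\Phi^\star$.

Summing \eqref{eq:psi} now gives $\alpha_k\norm{\nabla Q_k(X_k)}^2\to0$ and $d_k\to0$. Then $e_k\to0$ by \eqref{eq:mult}, and $Y_k-W_k=(\Lambda_k-\Lambda_{k-1})/\rho\to0$ by \eqref{eq:incr}. \qed

\subsection{The proof of Theorem \ref{th:admm}: Global convergence of ADMM-GN}\label{ap:admm}
Let $X_k\to X_\star$ along a subsequence, and put $Y_\star:=Y(X_\star)$. The hypotheses give $X_\star\in\Fc$ and $\theta(X_\star)<1$, where $\theta$ is formed with $\norm{\Ac}_{\mathrm{op}}^2$ in place of $L_\Phi$. Along the subsequence, Lemma \ref{le:res} gives $W_k\to Y_\star$ and $\Lambda_k\to\nabla\phi(Y_\star)$, so
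\[
B_k\to B_\star:=\Ac(U_\star V_\star^\top)-\nabla\phi(Y_\star)/\rho .
\]
By \eqref{eq:grad}, the function $\frac12\norm{\Ac(UV^\top)-B_\star}^2$ has gradient $\nabla\Phi(X_\star)/\rho$ at $X_\star$. If this were nonzero, Lemma \ref{le:step} for the loss $\frac12\norm{\cdot}^2$ would give $\alpha_k\norm{\nabla Q_k(X_k)}^2\ge\varepsilon$ for infinitely many $k$, contradicting Lemma \ref{le:res}. So every limit point is stationary. Boundedness gives the remaining claims as in Appendix \ref{ap:gn}. \qed

\end{document}
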